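# A shorter proof of the randomized stopping theorem

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Gyöngy and Šiška that randomization does not change the value of an optimal stopping problem. The reward is assumed to be jointly measurable, continuous at time 0 and dominated by an integrable random variable. One of the two inequalities is simplified by replacing an exponential approximation with a single point mass. The other is proved by the classical level-crossing argument, written out in full.

## 1. Introduction

In the method of randomized stopping, a stopping time is replaced by an adapted distribution function $F$ on the time axis. This turns stopping problems into control problems (see [3] and [7]). Gyöngy and Šiška [5, Theorem 2.1] proved that the value is unchanged, even if $F_0=0$ is required, for every progressively measurable reward that is continuous at 0 and has an integrable bound.

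Their proof has two halves. To show that randomization gains nothing, they represent $F$ as a mixture of its level-crossing times. Such representations are classical (see [2], [4] and, for a direct account, [8]). To show that nothing is lost, they spread the mass of a stopping time at 0 along an exponential distribution. The convergence of the rewards is taken from the proof of another theorem, where an integral is split into three parts and two successive limits are passed. Agram, Haadem, Øksendal and Proske [1] extend the result to general information flows, using the same two constructions. The proofs in [5] and [1] are the simplest known to us. If $F_0>0$ is allowed, as in [8], the second half is trivial, but the resulting statement does not include that of [5].

Our main result, Theorem 2.1, contains the theorem of [5]. In its proof we replace a stopping time $\tau$ by $\tau\vee(1/n)$ and put all the mass there. The randomized reward is then a single value of the reward process, so the exponential distribution, the three estimates and the iterated limit all disappear. The whole proof uses dominated convergence once and Fubini's theorem once.

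The gain is modest and is confined to this half. The other half is the argument of [5] and [8], and we have found nothing simpler to replace it. Postponing a stopping time is itself a standard device, and the value over strictly later times is studied in [6]. We do not assume that the reward is adapted, but this is already a feature of [1] and [8]. Theorem 2.2 and Section 3 recover the consequences drawn in [5] and play no part in the proof of Theorem 2.1.

## 2. Main result

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and a filtration $(\mathcal F_t)_{t\ge0}$, which need not be complete or right-continuous. A process is called *measurable* if it is $\mathcal B([0,\infty))\otimes\mathcal F$-measurable. Every progressively measurable process has this property. Conditions on paths are imposed for every $\omega$. (If $\mathcal F_0$ contains the null sets, as in [5], an exceptional null set can be removed by redefining the objects on it.)

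We write $\mathfrak T$ for the finite stopping times, and $\mathfrak F$ for the adapted, right-continuous, non-decreasing processes $F$ with $F_0=0$ and $\lim_{t\to\infty}F_t=1$. For a non-negative progressively measurable process $r$, put $R_t=\int_0^t r_s\,ds$. The class $\bar{\mathfrak R}$ consists of those $r$ for which $R_t<\infty$ for all $t$ and $R_t\to\infty$. Its members that are bounded by a constant form the class $\mathfrak R$.

**Theorem 2.1.** *Suppose that $h$ is a measurable process whose paths are continuous at $0$, and that $|h_t|\le\xi$ for all $t\ge 0$, where $\mathbb E\xi<\infty$. Then*

$$
V:=\sup_{\tau\in\mathfrak T}\mathbb E h_\tau
\qquad\text{and}\qquad
W:=\sup_{F\in\mathfrak F}\mathbb E\int_0^\infty h_t\,dF_t
$$

*are finite and equal.*

Before giving the proof, we record the consequence for stopping intensities, which corresponds to Theorem 2.2 of [5].

**Theorem 2.2.** *Suppose that $h$ satisfies the assumptions of Theorem 2.1 and has right-continuous paths. Then*

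$$
\sup_{r\in\bar{\mathfrak R}}\mathbb E\int_0^\infty h_tr_te^{-R_t}\,dt
=\sup_{r\in\mathfrak R}\mathbb E\int_0^\infty h_tr_te^{-R_t}\,dt=V .
$$

**Proof.** If $r\in\bar{\mathfrak R}$, then $F=1-e^{-R}$ lies in $\mathfrak F$ and $dF_t=r_te^{-R_t}dt$. By Theorem 2.1, both suprema are therefore at most $V$.

Given $\tau\in\mathfrak T$, take $r_t=n\mathbf 1_{\{\tau\le t\}}$, which lies in $\mathfrak R$. The substitution $t=\tau+s/n$ (used also in [9, Section 5]) gives

$$
\mathbb E\int_0^\infty h_tr_te^{-R_t}\,dt=\mathbb E\int_0^\infty h_{\tau+s/n}\,e^{-s}\,ds .
$$

The last integrand tends to $h_\tau e^{-s}$ and is dominated by $\xi e^{-s}$. Thus the right-hand side tends to $\mathbb Eh_\tau$, and both suprema are at least $V$. $\square$

**Proof of Theorem 2.1.** All the expectations in the statement lie between $-\mathbb E\xi$ and $\mathbb E\xi$.

*Proof that $V\le W$.* Take $\tau\in\mathfrak T$ and put $\tau_n=\tau\vee(1/n)$. The process $F_t=\mathbf 1_{\{\tau_n\le t\}}$ lies in $\mathfrak F$, and $dF$ is the unit mass at $\tau_n$. Hence $\mathbb Eh_{\tau_n}\le W$. Moreover, $h_{\tau_n}\to h_\tau$: where $\tau>0$ we have $\tau_n=\tau$ for large $n$, and where $\tau=0$ we have $h_{\tau_n}=h_{1/n}\to h_0$. Dominated convergence gives $\mathbb Eh_\tau\le W$.

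*Proof that $W\le V$.* Take $F\in\mathfrak F$ and $u\in(0,1)$. Each path of $F$ is non-decreasing, right-continuous and tends to 1, so $\{t:F_t\ge u\}$ is a non-empty closed half-line $[\sigma_u,\infty)$. That is,

$$
\sigma_u\le t\iff u\le F_t . \tag{2.1}
$$

By (2.1), $\sigma_u$ is a stopping time and is jointly measurable in $(u,\omega)$. Also by (2.1), for fixed $\omega$ the set $\{u\in(0,1):\sigma_u\le t\}$ has length $F_t$, so $dF$ is the image of Lebesgue measure on $(0,1)$ under $u\mapsto\sigma_u$. Since $|h_{\sigma_u}|\le\xi$, Fubini's theorem yields

$$
\mathbb E\int_0^\infty h_t\,dF_t=\mathbb E\int_0^1h_{\sigma_u}\,du=\int_0^1\mathbb Eh_{\sigma_u}\,du\le V .\qquad\square \tag{2.2}
$$

**Remark 2.3.** The proof also determines $W$ for a measurable $h$ with $|h_t|\le\xi$ that is not continuous at 0. Every strictly positive $\tau\in\mathfrak T$ defines the element $\mathbf 1_{\{\tau\le t\}}$ of $\mathfrak F$. Conversely, every $\sigma_u$ in (2.2) is strictly positive, by (2.1) with $t=0$. Hence

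$$
W=\sup\{\mathbb Eh_\tau:\ \tau\in\mathfrak T,\ \tau>0\}.
$$

For $V=W$ it suffices that $\liminf_{t\downarrow0}h_t\ge h_0$, since Fatou's lemma can then replace dominated convergence. Some condition at 0 is needed: for $h_t=\mathbf 1_{\{t=0\}}$ one has $V=1$ and $W=0$.

## 3. Application to problems with a running reward

The following corollary is the step by which [5, Section 3] passes to controlled diffusions. The derivation is theirs, stated here for general processes.

**Corollary 3.1.** *Fix $T\in[0,\infty)$. Suppose that $f$ and $g$ are measurable processes, that $g$ is right-continuous, and that*

$$
\int_0^T|f_s|\,ds+|g_t|\le\xi\qquad\text{for all }t\le T, \tag{3.1}
$$

*where $\mathbb E\xi<\infty$. Then*

$$
\sup_{\tau\in\mathfrak T,\ \tau\le T}\mathbb E\Big\{\int_0^\tau f_t\,dt+g_\tau\Big\}
=\sup_{r\in\mathfrak R}\mathbb E\Big\{\int_0^T(f_t+r_tg_t)e^{-R_t}\,dt+g_Te^{-R_T}\Big\}. \tag{3.2}
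$$

**Proof.** The process $h_t=\int_0^{t\wedge T}f_s\,ds+g_{t\wedge T}$ satisfies the assumptions of Theorem 2.2. Since $h_\tau=h_{\tau\wedge T}$, the left-hand side of (3.2) equals $V$. For $r\in\mathfrak R$ we have $\int_s^\infty r_te^{-R_t}\,dt=e^{-R_s}$, so Fubini's theorem gives, path by path,

$$
\int_0^\infty h_tr_te^{-R_t}\,dt=\int_0^Tf_se^{-R_s}\,ds+\int_0^Tg_tr_te^{-R_t}\,dt+g_Te^{-R_T}.
$$

Theorem 2.2 now gives (3.2). $\square$

For a controlled diffusion, take $f$ and $g$ to be the discounted running and terminal rewards under a fixed control. If the hypotheses of the corollary hold for each control, with $\xi$ allowed to depend on the control, one can take the supremum over controls on both sides of (3.2). This gives the identity of [5, Theorem 3.2], in which both sides may be infinite.

## References

[1] Agram, N., Haadem, S., Øksendal, B. and Proske, F. (2022). Optimal stopping, randomized stopping, and singular control with general information flow. *Theory Probab. Appl.* **66** 601–612. arXiv:1802.06347.

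[2] Baxter, J.R. and Chacon, R.V. (1977). Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete* **40** 169–181.

[3] El Karoui, N. (1981). Les aspects probabilistes du contrôle stochastique. *École d'Été de Probabilités de Saint-Flour IX–1979. Lecture Notes in Math.* **876** 73–238. Berlin: Springer.

[4] Ghoussoub, N. (1982). An integral representation of randomized probabilities and its applications. *Séminaire de Probabilités* **16** 519–543. Berlin: Springer.

[5] Gyöngy, I. and Šiška, D. (2008). On randomized stopping. *Bernoulli* **14** 352–361. arXiv:0705.2302.

[6] Kobylanski, M. and Quenez, M.-C. (2010). Optimal stopping in a general framework. arXiv:1009.3862.

[7] Krylov, N.V. (1980). *Controlled Diffusion Processes*. New York: Springer.

[8] Shmaya, E. and Solan, E. (2014). Equivalence between random stopping times in continuous time. arXiv:1403.7886.

[9] Sokolov, K.O. (2026). Markovization of randomized stopping times. arXiv:2609.24652.
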